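\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wl}{w_{\lambda}}
\newcommand{\dl}{d_{\lambda}}
\newcommand{\JF}{J_{\rm FWI}}
\newcommand{\JW}{J^{\alpha}_{\rm WRI}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Wavefield Reconstruction Inversion:\\ heterogeneous media in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares fitting of seismic data, or Full Waveform Inversion (FWI), tends to stall when the initial model mispredicts travel times. Wavefield Reconstruction Inversion (WRI) tries to avoid this failure by imposing the wave equation only through a penalty. Symes showed that WRI still has spurious minima when the unknown is one constant velocity in one space dimension. Here the velocity is an arbitrary measurable function between two bounds. For a transmission problem with far-field data, in any dimension, the slowest medium is the unique minimizer of the WRI objective among all media whose waves arrive late. The FWI objective is asymptotically flat on this set. The WRI objective grows at least in proportion to the progress made toward the correct travel time, at a rate independent of wavelength. For the single-trace problem of Symes, heterogeneity removes the spurious constant minimizer of FWI, while the slow minimizer of WRI survives above a sharp threshold.
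\end{abstract}

\section{Introduction}

Seismic inversion seeks a wave velocity $c$ from recordings $d$ of the waves radiated by a source $q$. Write $S[c]$ for the linear map from sources to data. Full Waveform Inversion (FWI) is the problem
\begin{equation}
\mbox{minimize } \|d-S[c]q\|^2 \mbox{ over } c .
\end{equation}
Local optimization usually fails on it when predicted and observed arrivals are more than a fraction of a period apart, a failure known as cycle-skipping (Virieux and Operto, 2009). Wavefield Reconstruction Inversion (WRI), due to van Leeuwen and Herrmann (2013), permits a defect $g$ in the equations of motion:
\begin{equation}\label{wri}
\mbox{minimize } \|d-S[c](q+g)\|^2+\alpha^2\|g\|^2 \mbox{ over } c \mbox{ and } g .
\end{equation}
Numerical experience with WRI has often been favorable. Operto et al.\ (2023) review it.

Less has been proved. Elimination of $g$ leaves a weighted norm of the FWI residual, with a weight depending on $c$ (van Leeuwen, 2019; Symes, 2020). Symes computed the weight for one trace in a homogeneous 1D medium. His Theorem 2 states that, for small $\alpha$, the lower bound $c_{\min}$ minimizes the WRI objective among the cycle-skipped constant velocities. Yang and Zhou (2024) observe local minima numerically along a one-parameter family of layered media. Van Leeuwen and Yang (2025) identify the weight with a Gram matrix, and prove convexity as $\alpha\to0$ when the measurements span a finite-dimensional state space. I know of no proof that WRI has a spurious minimum when the velocity is free to vary in space.

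A minimum along one line in model space need not survive the addition of other directions, and Theorem \ref{t4} below shows that some of those found by Symes do not. Nor can geometric optics settle the question, since a trial medium may vary on the scale of a wavelength and scatter strongly.

The main result, Theorem \ref{t3}, establishes the conclusion of Symes for all measurable velocities between two bounds, in every dimension $n\ge1$. A point source emits a pulse of length $\lambda$, which crosses the unknown region and is recorded in the far field. The target medium is smooth and heterogeneous, and may produce caustics. Among all trial media whose first arrivals come after the observed ones, the slowest is the unique minimizer of the WRI objective. This holds for every $\alpha$ from $0$ up to order $\lambda^{-n/2}$. The FWI objective varies by only $O(\lambda^{n+2})$ on the same set, so it is the relaxation that produces the slope away from the target.

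This problem differs from that of Symes in the acquisition geometry and in the space of defects. Theorem \ref{t4} therefore treats his objective and data without change, enlarges only the set of models, and determines which of his local minima remain.

The second section sets up the transmission problem, and the third derives the behaviour of FWI. The fourth compares the two objectives, and the fifth proves the main result. The sixth returns to the single trace. A discussion of the hypotheses follows, and three appendices supply the wave propagation estimates.

\section{FWI for Heterogeneous Acoustics}

Choose units in which the constant density and the lower velocity bound equal $1$. Pressure $p$ and particle velocity $v$ on $\bR^n$ satisfy
\begin{equation}\label{awe}
\partial_tp+c^2\nabla\cdot v=f_p,\qquad \partial_tv+\nabla p=f_v,
\end{equation}
and vanish before the source $f=(f_p,f_v)$ begins. The physical source sits at the origin, and the unknown region is $D=\{r_0\le|x|\le R\}$ with $0<r_0<R$. The admissible models are
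\[
\cC=\{c \mbox{ measurable}:\ 1\le c\le c_{\max},\ c=1\mbox{ outside }D\}.
\]
Put $m=c^{-2}$, $h=1-m\ge0$ and $M={\rm diag}(m,I)$.

Let $H$ be the space of square-integrable pairs $u=(p,v)$ with $v$ curl-free, and write $Pu=p$. The $L^2$ inner product is $\langle\cdot,\cdot\rangle$, and the energy inner product is $\langle u,u'\rangle_c=\langle Mu,u'\rangle$. Set $A(p,v)=-(\nabla\cdot v,\nabla p)$ on $H\cap H^1$. Then $A_c=M^{-1}A$ is skew-adjoint for $\langle\cdot,\cdot\rangle_c$ and generates the solution group $U_c(t)$. Write $U=U_1$. Appendix A proves the classical fact that the wave operator
\[
\Omega_ce=\lim_{t\to\infty}U_c(-t)U(t)e
\]
is unitary from $(H,\langle\cdot,\cdot\rangle)$ onto $(H,\langle\cdot,\cdot\rangle_c)$ for every $c\in\cC$. It satisfies $U_c(t)\Omega_c=\Omega_cU(t)$.

Once the source has stopped, the field has the form $U_c(t)u$ and approaches the free wave $U(t)e$, where $e=\Omega_c^{-1}u$. The vector $e$ is the data. It is a convenient representation of the far-field traces $F$: the pressure is asymptotic in $L^2(\bR^n)$ to $2^{-1/2}|x|^{(1-n)/2}F(t-|x|,x/|x|)$, and $e\mapsto F$ is unitary onto $L^2(\bR\times S^{n-1})$ (Lax and Phillips, 1967; Friedlander, 1980). Thus the data norm is the usual mean square of the traces.

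Fix $T>R$. Defects will lie in $L^2([0,T];H)$. Nothing is lost by taking $f_v$ curl-free, since its divergence-free part does not radiate. By Duhamel's formula the modeling operator is
\begin{equation}\label{S}
S[c]g=\Omega_c^{-1}\int_0^TU_c(-t)g(t)\,dt .
\end{equation}

Fix a nonzero wavelet $w\in C_0^\infty(0,1)$ with mean zero. For $0<\lambda<r_0$ put
\[
\wl(t)=\lambda^{n/2-1}w(t/\lambda),\qquad q=(\wl(t)\delta(x),0),\qquad
u^0=\int\wl(s)U(-s)(\delta,0)\,ds .
\]
The field $u^0$ is smooth, because its Fourier transform decays rapidly. By scaling, its norm does not depend on $\lambda$, so $w$ may be normalized to make $\|u^0\|=1$. Let $u_c(t)=(p_c,v_c)=U_c(t)u^0$. For $0\le t\le\lambda$ this field is supported in $|x|\le\lambda$. For $t\ge\lambda$ it is the field radiated by $q$. The point source data and the FWI objective are therefore
\begin{equation}\label{Sp}
S_p[c]\wl=\Omega_c^{-1}u^0,\qquad \JF[c]=\tfrac12\|d-S_p[c]\wl\|^2 .
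\end{equation}
In particular $\|S_p[c]\wl\|=1$ for every $c\in\cC$.

Travel time makes sense for measurable $c$. The Lipschitz functions $\tau$ with $\tau(0)=0$ and $c|\nabla\tau|\le1$ a.e.\ form an equicontinuous family, closed under maxima and locally uniform limits. Its largest member $\tau_c$ is the first arrival time, and
\begin{equation}\label{tau}
|x|/\|c\|_\infty\le\tau_c(x)\le|x| .
\end{equation}
For a source-free solution and a Lipschitz weight $\chi(x,t)$,
\begin{equation}\label{energy}
\frac{d}{dt}\int\chi\,(mp^2+|v|^2)\,dx=\int\left(\partial_t\chi\,(mp^2+|v|^2)+2p\,v\cdot\nabla\chi\right)dx .
\end{equation}
The right side is nonpositive if $\chi$ is an increasing function of $\tau_c(x)-t$. Hence
\begin{equation}\label{causal}
\mbox{the energy in }\{x:\tau_c(x)>t\}\mbox{ is nonincreasing in }t .
\end{equation}
It follows that $p_c(x,t)=0$ for $x\in D$ and $0\le t<\tau_c(x)$.

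\section{Global Asymptotics of Transmission FWI}

Let the data be $\dl=S_p[c_*]\wl$ for a smooth target $c_*\in\cC$. The only further assumption is that every observed arrival precedes that of the slowest medium:
\begin{quote}
There is $t_1>R$ such that every ray of $c_*$ leaving the origin at time $0$ lies in $\{|x|>t_1\}$ at time $t_1$.
\end{quote}
Every smooth radial $c_*\not\equiv1$ in $\cC$ qualifies, whatever its contrast, since its rays reach the radius $t_1+\int_0^R(1-1/c_*)\,dr$. The assumption is stable under $C^2$-small perturbations of $c_*$. It does not exclude caustics or multiple arrivals.

Let $\Gamma$ be the set of ray positions at time $t_1$. The impulse response of the target is $(\partial_t\Phi,-\nabla\Phi)$, where $\partial_t^2\Phi=c_*^2\Delta\Phi$, $\Phi(0)=0$ and $\partial_t\Phi(0)=\delta$. Fix a compact set $K\subset\{|x|>t_1\}$ outside which $\Phi(t_1)$ and $\partial_t\Phi(t_1)$ agree with functions in $C_0^\infty(\bR^n)$. By propagation of singularities, any small compact neighborhood of $\Gamma$ will do. Call $c\in\cC$ {\em late} if
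\begin{equation}\label{late}
\tau_c>t_1+\lambda\quad\mbox{on }K .
\end{equation}
By (\ref{tau}), $c$ is late whenever $\|c\|_\infty<\min_K|x|/(t_1+\lambda)$. For small $\lambda$, the late models thus include an $L^\infty$ neighborhood of $c=1$ in $\cC$ whose radius does not depend on $\lambda$.

The condition has a sharper form if $n$ is odd and $t_1$ is less than the injectivity radius of the target at the origin. Hadamard's construction (H\"ormander, 1985, Section 17.4) then shows that $\Phi$ is smooth up to the wavefront from behind, so one may take $K=\{t_1\le\tau_{c_*}\le t_1+1\}$. Let $\mu=\min_\Gamma\tau_c$. The function equal to $\min(\tau_c,\mu)$ inside $\Gamma$ and to $\mu$ outside competes in the definition of $\tau_c$, so $\tau_c\ge\mu$ on $K$. Thus (\ref{late}) says exactly that $\tau_c-\tau_{c_*}>\lambda$ on $\Gamma$: the trial wave lags by more than one pulse length.

Through the fifth section and in Appendices A and B, $\lambda$ is small and constants are independent of $c$, $\lambda$ and $\alpha$. Since $w$ has mean zero, $\wl=W_\lambda'$ with $W_\lambda$ supported in $[0,\lambda]$ and
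\[
\|W_\lambda\|_{L^1}=C\epsilon,\qquad \epsilon=\lambda^{n/2+1}.
\]

Consider the data propagated backward in the trial medium, $y_c(t)=U_c(t)\Omega_c\dl$. Causality keeps the observed arrivals ahead of a late trial wave, however rough the trial medium is. Only the smooth remainder of the data can meet that wave. Appendix B proves the following precise statement.

\begin{lemma}\label{l1}
For each late $c$ there is a function $\eta_c$ on $D\times\bR$ such that $Py_c=\eta_c$ where $t\ge\tau_c(x)$, and $|\partial_t^j\eta_c|\le C_j\epsilon$ on $D\times\bR$ for all $j\ge0$. Also $|\langle\dl,u^0\rangle|\le C\epsilon$.
\end{lemma}

Both data vectors have unit norm, so $\JF[c]=1-\langle\dl,S_p[c]\wl\rangle$. Since $\partial_t(My_c)=Ay_c$ and $A$ is skew-adjoint,
\[
\frac{d}{dt}\langle My_c,u_1\rangle=-\int_Dh\,(Py_c)\,\partial_tp_1\,dx .
\]
At $t=0$ the inner product equals $\langle\dl,S_p[c]\wl\rangle$. As $t\to\infty$, $y_c-U(t)\dl$ and $hp_1$ tend to zero in $L^2$, so it tends to $\langle\dl,u^0\rangle=\langle\dl,S_p[1]\wl\rangle$. On the support of $p_1$ in $D\times[0,\infty)$ one has $t\ge|x|\ge\tau_c(x)$. For late $c$, then,
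\[
\JF[1]-\JF[c]=\int_Dh\int_0^\infty\eta_c\,\partial_tp_1\,dt\,dx .
\]
By Lemma \ref{l1} and the free-space estimate (\ref{A1}), the inner integral is $O(\epsilon^2)$. This proves:

\begin{theorem}\label{t1}
For small $\lambda$, $\JF[1]=1+O(\lambda^{n/2+1})$, and every late $c\in\cC$ satisfies
\[
|\JF[c]-\JF[1]|\le C\lambda^{n+2}\|1-c^{-2}\|_{L^1}.
\]
\end{theorem}

\section{Wavefield Reconstruction Inversion}

Let $r[c]=d-S_p[c]\wl$. Eliminate $g$ from (\ref{wri}) and divide by $2\alpha^2$, which does not change the minimizers:
\begin{equation}\label{JW}
\JW[c]=\inf_g\left(\frac{1}{2\alpha^2}\|r[c]-S[c]g\|^2+\frac12\|g\|^2\right).
\end{equation}
For bounded $S=S[c]$ this equals $\frac12\langle r,(\alpha^2+SS^T)^{-1}r\rangle$ (van Leeuwen, 2019; Symes, 2020). The inverse cannot be computed in a general medium. In its place I use the dual functional of Rizzuti et al.\ (2021),
\[
\mathcal L[c,e]=\langle e,r[c]\rangle-\frac12\|S[c]^Te\|^2-\frac{\alpha^2}{2}\|e\|^2 .
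\]
The expression minimized in (\ref{JW}) exceeds $\mathcal L[c,e]$ by
\begin{equation}\label{gap}
\frac{1}{2\alpha^2}\|r-Sg-\alpha^2e\|^2+\frac12\|g-S^Te\|^2 .
\end{equation}
Hence $\JW[c]\ge\mathcal L[c,e]$ for every $e$.

From (\ref{S}) and unitarity, $(S[c]^Te)(t)=MU_c(t)\Omega_ce$. Since $m^2=m-mh$, conservation of energy gives
\begin{equation}\label{normal}
\|S[c]^Te\|^2=T\|e\|^2-\int_0^T\!\!\int_Dmh\,\left(PU_c(t)\Omega_ce\right)^2dx\,dt .
\end{equation}
Thus $Tc_{\max}^{-2}I\le S[c]S[c]^T\le TI=S[1]S[1]^T$. In words, any residual whatever is cheapest to explain in the slowest medium. The lower bound shows that $\JW$ and the dual inequality extend continuously to $\alpha=0$, where the data are fit exactly.

Put $\sigma=\alpha^2+T$. Following Rizzuti et al., take $e$ proportional to the residual. The choice $e=r[c]/\sigma$ in $\mathcal L$ yields:

\begin{theorem}\label{t2}
For all data $d\in H$, all $\alpha\ge0$ and all $c\in\cC$,
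\[
\JW[c]\ge\frac{\JF[c]}{\sigma}+\frac{1}{2\sigma^2}\int_0^T\!\!\int_Dmh\,\left(PU_c(t)\Omega_cr[c]\right)^2dx\,dt,
\]
with equality at $c=1$. Consequently, every model that improves on $c=1$ for WRI also improves on it for FWI.
\end{theorem}

\section{Global Asymptotics of Transmission WRI}

It remains to show that the last term in Theorem \ref{t2} outweighs the variation of $\JF$. The difficulty is that a rough medium can reflect most of the pulse and so shield part of itself. Define
\[
\Theta[c]=\int_0^T\!\!\int_Dh\,p_c^2\,dx\,dt,\qquad
\Lambda[c]=\int|x|\,(mp_c^2+|v_c|^2)(x,T)\,dx-T .
\]
The total energy is $1$. So $\Lambda[c]$ is the mean distance by which the trial pulse leads the wavefront of the slowest medium at time $T$.

\begin{lemma}\label{l2}
There is $\gamma>0$ such that, for small $\lambda$ and all $c\in\cC$,
\[
\Theta[c]\ge\max\{\Lambda[c],\ \gamma\lambda^2\|h\|_{L^1}\}.
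\]
\end{lemma}

\begin{proof}
Let $X(t)=\int|x|(mp_c^2+|v_c|^2)\,dx$. By (\ref{energy}),
\[
X'(t)\le\int(p_c^2+|v_c|^2)\,dx=1+\int hp_c^2\,dx .
\]
Since $X(\lambda)\le\lambda$, integration gives $\Lambda\le\Theta$.

Next put $z(t)=\int_0^t(u_c-u_1)\,ds$. Integrating $\partial_t(Mu_c)=Au_c$ and $\partial_tu_1=Au_1$, and using $Mu^0=u^0$, gives
\[
\partial_tz-Az=(hp_c,0),\qquad z(0)=0 .
\]
As $h^2\le h$, Duhamel's formula gives $\|z(t)\|\le(T\Theta)^{1/2}$ on $[0,T]$. The same bound holds for $\|h^{1/2}\int_0^tp_c\,ds\|$. Subtract, square and integrate in $t$ to obtain
\[
\int_Dh\int_0^T\left(\int_0^tp_1\,ds\right)^2dt\,dx\le4T^2\Theta .
\]
The left side involves only the free field. By (\ref{A2}) it is at least a positive constant times $\lambda^2\|h\|_{L^1}$.
\end{proof}

\begin{theorem}\label{t3}
Let $n\ge1$, and let the target and data be as in the third section. There are $\lambda_0,\kappa,\gamma>0$ such that, for $\lambda<\lambda_0$ and $0\le\alpha^2\le\kappa\lambda^{-n}$, every late $c\in\cC$ satisfies
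\begin{equation}\label{main}
\JW[c]-\JW[1]\ \ge\ \frac{\max\{\Lambda[c],\ \gamma\lambda^2\|1-c^{-2}\|_{L^1}\}}{4c_{\max}^2(\alpha^2+T)^2}.
\end{equation}
In particular:
\begin{itemize}
\item the slowest medium $c=1$ is the unique minimizer of $\JW$ among all late models;
\item it is a strict local minimizer in $\cC$, on an $L^\infty$ neighborhood independent of $\lambda$ and $\alpha$;
\item it is spurious, since $\JW[1]=(1+O(\lambda^{n/2+1}))/(\alpha^2+T)$ and $\JW[c_*]=0$.
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{Sp}), $PU_c(t)\Omega_cr[c]=Py_c-p_c$. Restrict the integral in Theorem \ref{t2} to $t\ge\tau_c(x)$. The field $p_c$ vanishes outside this region, and $Py_c=\eta_c$ inside it. Use $m\ge c_{\max}^{-2}$ and $(p_c-\eta_c)^2\ge\frac34p_c^2-3\eta_c^2$. By Lemma \ref{l1}, the integral is at least
\[
c_{\max}^{-2}\left(\tfrac34\Theta[c]-C\lambda^{n+2}\|h\|_{L^1}\right).
\]
Theorems \ref{t1} and \ref{t2} now give
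\[
\JW[c]-\JW[1]\ge\frac{1}{2c_{\max}^2\sigma^2}\left(\tfrac34\Theta[c]-C(1+\sigma)\lambda^{n+2}\|h\|_{L^1}\right).
\]
By Lemma \ref{l2}, $\lambda^{n+2}\|h\|_{L^1}\le\lambda^n\Theta[c]/\gamma$. Choose $\lambda_0$ and $\kappa$ so small that $C(1+\sigma)\lambda^n\le\gamma/4$. The right side is then at least $\Theta[c]/(4c_{\max}^2\sigma^2)$, and Lemma \ref{l2} gives (\ref{main}). The remaining assertions follow from the remark after (\ref{late}), Theorem \ref{t1}, and $\JW[1]=\JF[1]/\sigma$.
\end{proof}

The term $\Lambda[c]$ shows that the trap keeps its depth as $\lambda\to0$. For example, fix a smooth radial $c\not\equiv1$ that is late for small $\lambda$. Its impulse response is smooth away from the wavefront, so the energy of $u_c(T)$ concentrates on that sphere, and $\Lambda[c]\to\int_0^R(1-1/c)\,dr>0$. This limit is the amount by which $c$ has {\em reduced} the travel time error of the slowest medium. WRI penalizes the reduction at a rate independent of $\lambda$, while the change in $\JF$ tends to zero.

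\section{The Single-Trace Problem}

Now adopt the problem and units of Symes (2020). Let $n=1$ and $z_{\min}<z_s<z_r\le z_{\max}$, and put $\ell=z_{\max}-z_{\min}$. The source $\wl(t)\delta(z-z_s)$ and the defects $g\in L^2([z_{\min},z_{\max}]\times\bR)$ enter the pressure equation only. The data are the pressure at $z_r$ on $[0,T]$, where $T>(z_r-z_s)/c_{\min}$. They are generated by a constant $c_*\in(c_{\min},c_{\max}]$. The wavelet $w\in C_0^\infty(0,1)$ is nonzero and otherwise arbitrary.

Call a constant velocity $b$ {\em cycle-skipped} if $|b-c_*|>2c_{\max}^2\lambda/(z_r-z_s)$. For such $b$ the simulated and observed pulses are disjoint. In the normalization (\ref{JW}), Symes's computation gives $S[b]S[b]^T=\ell/(4b^2)$ and
\begin{equation}\label{symes}
\JF[b]=\frac{\|w\|^2}{8}(b^{-2}+c_*^{-2}),\qquad \JW[b]=\frac{\JF[b]}{\sigma_b},\qquad \sigma_b=\alpha^2+\frac{\ell}{4b^2}.
\end{equation}
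With $\beta=\ell/c_*^2-4\alpha^2$, he concludes that the spurious minimizer is $c_{\max}$ for FWI, and is $c_{\min}$ or $c_{\max}$ for WRI according as $\beta>0$ or $\beta<0$.

In this section $D\subset(z_s,z_r)$ is a finite union of closed intervals, of total length $|D|>0$. If $z_{\max}>z_r$, assume that $D$ omits the single point
\[
z_g=z_r-\tfrac12(z_r-z_s)(1-c_{\min}/c_*).
\]
Let $\cC_D$ consist of the measurable $c$ with values in $[c_{\min},c_{\max}]$ that equal some constant $b$ outside $D$. Use the distance $|b-b'|+\|c-c'\|_{L^1(D)}$. This class contains all of Symes's models. Take the infimum in (\ref{JW}) over compactly supported $g$, which changes nothing when $S[c]$ is bounded.

For cycle-skipped $b$, let $e=r[b]/\sigma_b$ and define
\[
\mathcal R(s)=\frac{1}{\|e\|^2}\int e(t+s)e(t)\,dt,\qquad
\varrho(y)=\mathcal R(s_y)+\frac2b(z_{\max}-z_r)\mathcal R'(s_y),
\]
where $s_y=2(z_r-y)/b$. Appendix C proves:

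\begin{lemma}\label{l3}
Fix $\alpha>0$ and small $\lambda$. Let $c\in\cC_D$ have cycle-skipped background $b$, and put $k=m-b^{-2}$. For small $\|k\|_{L^1}$, uniformly in $b$,
\[
\JW[c]\ge\JW[b]-\frac{\|e\|^2}{16}\int_Dk\,(1+\varrho+2b^2m)\,dy-C\|k\|_{L^1}^2 .
\]
If $k=s\mathbf 1_{D'}$ for a fixed finite union of intervals $D'\subset D$, equality holds up to $O(s^2)$.
\end{lemma}

\begin{theorem}\label{t4}
Let $\alpha>0$ and $\beta_D=\frac32|D|(c_{\min}^{-2}+c_*^{-2})$. For sufficiently small $\lambda$, the following hold in $\cC_D$:
\begin{itemize}
\item no cycle-skipped constant is a local minimizer of $\JF$;
\item no cycle-skipped constant other than $c_{\min}$ is a local minimizer of $\JW$;
\item $c_{\min}$ is a strict local minimizer of $\JW$ if $\beta>\beta_D$, and is not a local minimizer if $\beta<\beta_D$.
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{symes}), only $b=c_{\max}$ needs attention for FWI. Insert in $D$ a layer of thickness $s$ and velocity $c_1<b$. The spectrum of the trace is multiplied by $\mathcal T(\omega s)$, where
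\[
\mathcal T(\zeta)=\frac{\exp(-i\zeta/b)}{\cos(\zeta/c_1)-ia\sin(\zeta/c_1)},\qquad a=\frac12\left(\frac{b}{c_1}+\frac{c_1}{b}\right)>1 .
\]
Since $|\mathcal T|^{-2}=1+(a^2-1)\sin^2(\zeta/c_1)$, the squared norm of the trace falls by at least a positive multiple of $s^2$ for small $s$. By Taylor's formula, the trace is within $O(s^3)$ of a combination of the unperturbed pulse and its first two derivatives. Its inner product with the data is therefore $O(s^3)$, and $\JF$ decreases.

The function $e$ consists of two pulses of length $\lambda$, and $s_y>\lambda$ on $D$ for small $\lambda$. So $\varrho$ vanishes on $D$ except where $s_y$ is within $\lambda$ of the separation of the pulses. This exceptional interval has length at most $c_{\max}\lambda$. If $b>c_{\min}$, choose an interval $D'\subset D$ on which $\varrho=0$, and take $k=s\mathbf 1_{D'}$ with $s>0$. By Lemma \ref{l3}, $\JW$ changes by $-\frac3{16}\|e\|^2|D'|s+O(s^2)$. This proves the second assertion.

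For $b=c_{\min}$ the exceptional interval is centered at $z_g$. Either it misses $D$, or $z_{\max}=z_r$ and $\varrho=\mathcal R(s_y)$. In both cases, for $b$ near $c_{\min}$,
\[
|\varrho|\le1\mbox{ on }D,\qquad \int_D|\varrho|\,dy\le c_{\max}\lambda .
\]
Put $\mu=c_{\min}^{-2}-b^{-2}\ge0$ and $\nu=\int_D(c_{\min}^{-2}-m)\,dy\ge0$. Then $\mu+\nu$ is comparable to the distance from $c$ to $c_{\min}$. On $D$,
\[
k=\mu-(c_{\min}^{-2}-m),\qquad 2(c_{\min}/c_{\max})^2\le1+\varrho+2b^2m\le3+\varrho+O(\mu).
\]
With $Q=\|w\|^2/(32\sigma_{c_{\min}}^2)$, formula (\ref{symes}) gives
\[
\JW[b]-\JW[c_{\min}]=Q\beta\mu+O(\mu^2),\qquad \frac{\|e\|^2}{16}=\frac Q2(c_{\min}^{-2}+c_*^{-2})+O(\mu).
\]
Lemma \ref{l3} therefore yields
\[
\JW[c]-\JW[c_{\min}]\ge Q(\beta-\beta_D-C_1\lambda)\mu+\gamma'\nu-C(\mu+\nu)^2,
\]
where $\gamma'>0$ and $C_1=\frac12c_{\max}(c_{\min}^{-2}+c_*^{-2})$. If $\beta>\beta_D+C_1\lambda$, this is positive for small $\mu+\nu>0$. Conversely, take $c=c_{\min}$ on $D$, so that $k=\mu\mathbf 1_D$. The equality case bounds the difference above by $Q(\beta-\beta_D+C_1\lambda)\mu+O(\mu^2)$. If $\beta<\beta_D-C_1\lambda$, this is negative for small $\mu>0$.
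\end{proof}

As $|D|\to0$ the threshold becomes Symes's condition $\beta>0$. For any $\alpha$ and any $D$ omitting $z_g$, it is met once the strip of defects is long enough.

\section{Discussion}

Theorem \ref{t3} passes to every subclass of $\cC$ containing $c=1$, such as smooth media or media constant on the cells of a grid. Adding a roughness penalty that vanishes on constants only deepens the minimum. For several sources, each satisfying the hypotheses, the inequalities (\ref{main}) can be summed.

The mechanism is the identity (\ref{normal}), which depends on how the defect is measured. The system (\ref{awe}) has the scaling used by Symes. If the defect is instead measured in the energy norm of the trial medium, the same computation gives $S[c]S[c]^T=TI$. Then $\JW=\JF/\sigma$ exactly, for all data and all $c\in\cC$, so the bias disappears and WRI reduces to FWI. Model-dependent norms of this kind are considered by van Leeuwen and Yang (2025). If the pressure equation is divided by $c^2$ before it is penalized, as is also common, the correction in (\ref{normal}) changes sign and Theorem \ref{t3} does not apply. Nor does it apply to penalties that focus the source, which can remove cycle-skipping (Symes, 2021).

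Two further limits should be noted. As in Symes's example, the minimizer lies on the lower velocity bound, and no claim is made about interior minima. Also, Theorem \ref{t3} uses a complete far-field record and defects in both equations over a fixed time window. With partial aperture a trial medium can steer energy away from the receivers, and the proof does not cover that case. Theorem \ref{t4} needs only one finite trace, but its conclusion is local, on a neighborhood that may shrink with $\lambda$.

\section{Conclusion}

The spurious minimum of WRI persists when the model has infinitely many degrees of freedom. In the transmission problem studied here, in any dimension, no late medium does as well as the slowest one, whatever its fine structure. Where FWI has a plateau, WRI has a slope that leads away from the target. In the original single-trace problem, heterogeneity lets FWI descend from every cycle-skipped constant velocity, while WRI can remain trapped.

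\appendix
\section{The Radiation Problem}

\paragraph{The free field.} Let $E$ be the causal fundamental solution of $\partial_t^2-\Delta$. It is radial in $x$, homogeneous of degree $1-n$, supported in $t\ge|x|$, and smooth in $t>|x|$. For $x\in D$ and $t\ge0$, $p_1=\wl*\partial_tE$, so $\partial_tp_1=W_\lambda*\partial_t^3E$. Uniformly for $x\in D$, $\partial_t^3E(x,\cdot)$ is the sum of a compactly supported distribution of some finite order $N$ and an integrable function. Hence
\begin{equation}\label{A1}
\left|\int_0^\infty\eta(t)\,\partial_tp_1(x,t)\,dt\right|\le C\epsilon\max_{j\le N}\sup|\eta^{(j)}|,\qquad x\in D .
\end{equation}

The explicit formulas for $E$ show that, as $|x|\to\infty$,
\[
|x|^{(n-1)/2}(w*E)(x,|x|+s)\to\tfrac12(2\pi)^{(1-n)/2}\,\partial_s^{(n-3)/2}w(s)
\]
uniformly for $0\le s\le1$. The derivative is the causal (Riemann--Liouville) one. It has a causal inverse, so the limit is not identically zero on $[0,1]$. On $D$, $\int_0^tp_1\,ds=\lambda^{1-n/2}(w*E)(x/\lambda,t/\lambda)$. Integrating the square over $|x|\le t\le|x|+\lambda$ gives, for some $\gamma_0>0$ and all small $\lambda$,
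\begin{equation}\label{A2}
\int_0^T\left(\int_0^tp_1(x,s)\,ds\right)^2dt\ge\gamma_0\lambda^2,\qquad x\in D .
\end{equation}

\paragraph{The wave operator.} The following proof of unitarity uses the method of Enss (1978). It is included to show that no regularity of $c$ is needed. Complexify $H$, and put $L=-iA$ and $L_c=-iA_c$.

Plane wave decomposition gives a unitary map $e\mapsto f\in L^2(\bR\times S^{n-1})$ under which $U(t)$ becomes $f(s,\theta)\mapsto f(s+t,\theta)$. For real $\varphi\in C_0^\infty(\bR\setminus\{0\})$ there is a Schwartz function $k_\varphi$ with
\begin{equation}\label{plane}
PU(t)\varphi(L)e\,(x)=\iint k_\varphi(t-\theta\cdot x-s)f(s,\theta)\,ds\,d\theta .
\end{equation}
Differentiation of $U_c(-t)U(t)e$ gives Cook's formula for its limits $\Omega^\pm e$ as $t\to\pm\infty$:
\begin{equation}\label{cook}
(\Omega^\pm-I)e=\int_0^{\pm\infty}U_c(-t)\left((1-c^2)\,\partial_tPU(t)e,\ 0\right)dt .
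\end{equation}
By (\ref{plane}), the integral converges and $hPU(t)e\to0$ for a dense set of $e$. So $\Omega^\pm$ exist on $H$, are isometric, and intertwine the two groups. Let $\Pi_\pm$ be multiplication of $f$ by the indicator of $\{\mp s>0\}$. With $e$ replaced by $\varphi(L)\Pi_\pm e$, the integrand in (\ref{cook}) defines an operator whose Hilbert--Schmidt norm decays rapidly as $t\to\pm\infty$. Thus $(\Omega^\pm-I)\varphi(L)\Pi_\pm$ is compact.

Next,
\[
(A_c\pm I)^{-1}-(A\pm I)^{-1}=(A\pm M)^{-1}(M-I)\,A(A\pm I)^{-1}.
\]
The adjoint of $(A\pm M)^{-1}(M-I)$ is a bounded map into $H^1$ followed by a bounded multiplier of compact support, and so is compact. By the Stone--Weierstrass theorem, $\varphi(L_c)-\varphi(L)$ is compact.

The operator $L_c$ has no eigenvectors. For eigenvalue $0$, the gradient of $p$ and the divergence and curl of $v$ vanish, so $u=0$. For eigenvalue $\omega\ne0$, $p\in L^2$ solves $\Delta p+\omega^2mp=0$. It vanishes for $|x|>R$ by Rellich's theorem, and then everywhere by unique continuation for the Laplacian with a bounded potential.

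Suppose that $\Omega^+=\Omega_c$ is not onto. The orthogonal complement of its range is invariant, so it contains some $u\ne0$ with $u=\varphi(L_c)u$ for a suitable $\varphi$. Since the spectrum is continuous, Wiener's theorem gives $s_j\to\infty$ such that $u_j=U_c(s_j)u\to0$ weakly. By the two compactness statements,
\[
u_j=\Omega^+\varphi(L)\Pi_+u_j+\Omega^-\varphi(L)\Pi_-u_j+o(1).
\]
Take the energy inner product with $u_j$. The first term contributes zero. The second contributes $\langle u_j,\Pi_-U(s_j)\varphi(L)(\Omega^-)^*u\rangle$, which tends to zero because $\Pi_-U(t)\to0$ strongly as $t\to\infty$. Hence $u=0$, a contradiction.

\section{Backpropagation of the Data}

This appendix proves Lemma \ref{l1}. A subscript $*$ refers to the target. Let $B=\{|x|<t_1\}$. This ball contains $D$ and lies at a positive distance $3\delta_0$ from $K$. Assume $\lambda<\delta_0$.

By the choice of $K$, the impulse response at time $t_1$ is $a^0+\xi^0$, where $a^0$ is supported in $K$ and $\xi^0\in C_0^\infty$. Both derive from compactly supported Cauchy data for the potential. Therefore $u_{c_*}(t_1)=a+\xi$, with
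\[
a=\int\wl(s)U(-s)a^0\,ds,\qquad \xi=\int W_\lambda(s)U_*(-s)A_*\xi^0\,ds .
\]
Finite propagation speed allows $U$ in place of $U_*$ in the first integral. Evidently $\|A_*^j\xi\|\le C_j\epsilon$. The field $a=u_{c_*}(t_1)-\xi$ is smooth, belongs to $H$, and is supported within distance $\lambda$ of $K$. In particular $A_c^ja=A^ja$ for all $c\in\cC$.

For small $|t|$, $U(t)a^0$ differs from the impulse response at time $t_1+t$ by a smooth field. Its singularities therefore follow the straight continuations of the target rays, which have left $\overline B$ and do not return. So $U(t)a^0$ is smooth near $\overline B\times[-\delta_0,\infty)$. For large $t$, the smoothness and homogeneity of $E$ inside the cone give $\partial_t^jPU(t)a^0=O(t^{-n-j})$ on $B$. Since $PU(\cdot)a=W_\lambda*\partial_tPU(\cdot)a^0$,
\begin{equation}\label{B1}
|\partial_t^jPU(t)a|\le C_j\epsilon(1+t)^{-2}\quad\mbox{on }B\times[0,\infty).
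\end{equation}
Insert this in (\ref{cook}) to obtain, uniformly in $c\in\cC$ and $s\ge0$,
\begin{equation}\label{B2}
\|(\Omega_c-I)U(s)A^ja\|\le C_j\epsilon .
\end{equation}

Now $U(t_1)\dl=\Omega_*^{-1}(a+\xi)$. Write this as $a+\xi_1$. Intertwining and (\ref{B2}) give
\begin{equation}\label{B3}
\|A^j\xi_1\|=\left\|\Omega_*^{-1}\left(A_*^j\xi-(\Omega_*-I)A^ja\right)\right\|\le C_j\epsilon .
\end{equation}
The field $u_1(t_1)$ is supported in $\overline B$, where $a=0$. Hence $\langle\dl,u^0\rangle=\langle\xi_1,u_1(t_1)\rangle=O(\epsilon)$, which is the last assertion of the lemma.

With $s=t-t_1$, define on $B\times\bR$
\[
\eta_c=\begin{cases}P\left(y_c(t)-U_c(s)a\right),&s\le0,\\ Py_c(t),&s\ge0.\end{cases}
\]
Since $U_c(s)a$ vanishes in $B$ for $|s|<\delta_0$, the two definitions agree near $s=0$. So $\Delta\eta_c=m\,\partial_t^2\eta_c$ throughout $B\times\bR$. The derivative $\partial_t^j\eta_c$ is the pressure component of
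\[
\begin{array}{ll}
U_c(s)\left((\Omega_c-I)A^ja+\Omega_cA^j\xi_1\right),&s\le0,\\[3pt]
U(s)A^ja+(\Omega_c-I)U(s)A^ja+\Omega_cU(s)A^j\xi_1,\quad&s\ge0 .
\end{array}
\]
By (\ref{B1})--(\ref{B3}), it is $O(\epsilon)$ in $L^2(B)$, uniformly in $t$.

Suppose that all time derivatives of $\eta_c$ are $O(\epsilon)$ in $L^\rho$ on a ball, with $2\le\rho<\infty$. Their Laplacians satisfy the same bounds, since $0<m\le1$. The interior $W^{2,\rho}$ estimate and Sobolev embedding then bound them in $L^{\rho'}$ on a smaller ball, whenever $1/\rho-1/\rho'<2/n$. Finitely many such steps give $|\partial_t^j\eta_c|\le C_j\epsilon$ on $D\times\bR$, with constants independent of $c$.

Finally, let $c$ be late. Since $\tau_c$ is $1$-Lipschitz, $\tau_c>t_1$ on the support of $a$. By (\ref{causal}) and conservation of energy, $U_c(t-t_1)a$ vanishes on $\{\tau_c\le t\}$ for all $t\le t_1$. Thus $Py_c=\eta_c$ wherever $t\ge\tau_c(x)$. \qed

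\section{Perturbation of the Single-Trace Objective}

This appendix proves Lemma \ref{l3}. Constants may depend on $\lambda$ and $\alpha$. Use $\hat p(\omega)=\int p(t)\exp(i\omega t)\,dt$. Let $G(z,y;\omega)$ be the outgoing Green's function of $-\partial_z^2-\omega^2m$, and put $\psi(z,\omega)=-i\omega G(z_r,z;\omega)$. The point source trace has spectrum $b^{-2}\psi(z_s,\omega)\hat w_\lambda$. For $e\in C_0^\infty(0,T)$,
\[
\|S[c]^Te\|^2=\frac1{2\pi}\int N(\omega)|\hat e|^2\,d\omega,\qquad N=\int_{z_{\min}}^{z_{\max}}m^2|\psi|^2\,dz .
\]
The function $\psi$ solves
\[
\psi(z)=\psi_0(z)+\frac{i\omega b}{2}\int_D\exp\left(\frac{i\omega|z-y|}{b}\right)k(y)\psi(y)\,dy,\qquad \psi_0=\frac b2\exp\left(\frac{i\omega|z-z_r|}{b}\right).
\]

For $|\omega|\le\omega_0=(c_{\max}\|k\|_{L^1})^{-1}$, the integral operator has norm at most $1/2$ on $L^\infty$. So $\psi=\psi_0+\psi_1+O(\omega^2\|k\|_{L^1}^2)$, where $\psi_1$ is the first iterate. Direct computation gives
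\[
2\,{\rm Re}\,\overline{\psi_0}\psi_1(z)=-\frac{b^3}{4}\int_Dk(y)\,\omega\sin\left(\frac{2\omega}{b}\left(\min(z,z_r)-y\right)_+\right)dy .
\]
Integrate in $z$ and use $m^2=b^{-4}+2b^{-2}k+k^2$. Up to an error $O((1+\omega^2)\|k\|_{L^1}^2)$,
\begin{equation}\label{N}
N=\frac{\ell}{4b^2}+\frac18\int_Dk\left(3+2b^2k+\cos\omega s_y-\frac2b(z_{\max}-z_r)\,\omega\sin\omega s_y\right)dy .
\end{equation}

High frequencies are controlled by a sum rule. For $\omega>0$ and $z\le z_r$, conservation of flux gives ${\rm Im}\,G(z,z;\omega)\ge(\omega/b)|G(z_r,z;\omega)|^2$. By the spectral theorem, $G(z,z;\omega)$ is the Stieltjes transform, in the variable $\omega^2$, of a positive measure on $[0,\infty)$. Hence
\[
\frac{2}{\pi b}\int_0^\infty\frac{|\psi(z,\omega)|^2}{1+\omega^2}\,d\omega\le\frac2\pi\int_0^\infty\frac{\omega\,{\rm Im}\,G(z,z;\omega)}{1+\omega^2}\,d\omega\le G(z,z;i)\le\frac{c_{\max}}2 .
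\]
The last step uses $m\ge c_{\max}^{-2}$. For $z>z_r$, $|\psi(z,\omega)|=|\psi(z_r,\omega)|$.

Now take $e=r[b]/\sigma_b$. Since $|\hat e|\le C|\hat w_\lambda|$ decays rapidly, the range $|\omega|>\omega_0$ contributes $O(\|k\|_{L^1}^2)$ to $\|S[c]^Te\|^2$, to $\langle e,S_p[c]\wl\rangle$, and to their expansions. As $3+2b^2k=1+2b^2m$, (\ref{N}) gives
\[
\|S[c]^Te\|^2=\|e\|^2\left(\frac{\ell}{4b^2}+\frac18\int_Dk\,(1+\varrho+2b^2m)\,dy\right)+O(\|k\|_{L^1}^2).
\]
The contribution of $\psi_1$ to the trace is $-\frac14\wl'(t-(z_r-z_s)/b)\int_Dk\,dy$. It is orthogonal to the observed pulse by support, and to the simulated pulse because $\int\wl\wl'\,dt=0$. So $\langle e,r[c]\rangle=\langle e,r[b]\rangle+O(\|k\|_{L^1}^2)$. The inequality of the lemma now follows from $\JW[c]\ge\mathcal L[c,e]$ and $\JW[b]=\mathcal L[b,e]$.

Let $k=s\mathbf 1_{D'}$. To the left of $D$, $\psi$ is a transmitted plane wave of modulus at most $b/2$. For $z<z_r$, the quantity $|\partial_z\psi|^2/\omega^2+m|\psi|^2$ is constant in each layer and changes by a bounded factor at each of the finitely many interfaces. So $\psi$ is uniformly bounded, and $S[c]$ is bounded. Together with the expansion, this gives $|\psi-\psi_0|+|N-\ell/(4b^2)|\le C|s|(1+|\omega|)$ for all $\omega$. Hence
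\[
\|r[c]-S[c]S[c]^Te-\alpha^2e\|=O(s).
\]
The choice $g=S[c]^Te$ in (\ref{gap}) shows that $\JW[c]\le\mathcal L[c,e]+O(s^2)$. \qed

\section*{References}
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 1pt}
\item Enss, V., 1978, Asymptotic completeness for quantum mechanical potential scattering, I: Communications in Mathematical Physics, {\bf 61}, 285--291.
\item Friedlander, F. G., 1980, Radiation fields and hyperbolic scattering theory: Mathematical Proceedings of the Cambridge Philosophical Society, {\bf 88}, 483--515.
\item H\"ormander, L., 1985, The analysis of linear partial differential operators III: Springer.
\item Lax, P. D., and R. S. Phillips, 1967, Scattering theory: Academic Press.
\item Operto, S., A. Gholami, H. Aghamiry, et al., 2023, Extending the search space of full-waveform inversion beyond the single-scattering Born approximation: a tutorial review: Geophysics, {\bf 88}; arXiv:2212.10141.
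\item Rizzuti, G., M. Louboutin, R. Wang, and F. J. Herrmann, 2021, A dual formulation of wavefield reconstruction inversion for large-scale seismic inversion: Geophysics, {\bf 86}; arXiv:2010.09033.
\item Symes, W. W., 2020, Wavefield Reconstruction Inversion: an example: arXiv:2003.14181.
\item Symes, W. W., 2021, Error bounds for extended source inversion applied to an acoustic transmission inverse problem: arXiv:2110.15494.
\item van Leeuwen, T., 2019, A note on extended full waveform inversion: arXiv:1904.00363.
\item van Leeuwen, T., and F. J. Herrmann, 2013, Mitigating local minima in full-waveform inversion by expanding the search space: Geophysical Journal International, {\bf 195}, 661--667.
\item van Leeuwen, T., and Y. Yang, 2025, An analysis of constraint-relaxation in PDE-based inverse problems: Inverse Problems, {\bf 41}, 025009.
\item Virieux, J., and S. Operto, 2009, An overview of full-waveform inversion in exploration geophysics: Geophysics, {\bf 74}, no.~6.
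\item Yang, P., and W. Zhou, 2024, Algorithmic analysis towards time-domain extended source waveform inversion: Pure and Applied Geophysics; arXiv:2211.06300.
\end{list}
\end{document}
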